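# A short complexity proof for the analytic center cutting plane method with conic cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Basescu and Mitchell that bounds the number of central conic cuts used by the analytic center cutting plane method. The target set lies in an $m$-dimensional space and contains a ball of radius $\varepsilon$, and the initial region lies in a ball of radius $R$. All barriers are logarithmically homogeneous and self-concordant, with parameter $\vartheta_0$ for the initial region and at most $\Theta$ for each cut. If every query point minimizes the current barrier up to a fixed additive constant, the method stops after $O(m(R\Theta/\varepsilon)^2\ln(2R\Theta/\varepsilon)+\vartheta_0\ln(2R/\varepsilon))$ oracle calls. The proof replaces each conic cut, in the analysis only, by one linear inequality. It uses no primal potential and no feasibility recovery step, and the bound contains no condition number.

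**Key words:** analytic center, cutting plane, conic cut, self-concordant barrier, oracle complexity

**MSC Subject Classification:** Primary: 90C51, 90C25; Secondary: 90C60

---

## 1. Introduction

Let $Y$ be an $m$-dimensional Hilbert space. We consider the following problem:

*Find a point of a bounded convex set $\Gamma\subset Y$ that contains a ball of radius $\varepsilon$ and is accessible only through an oracle.*

At a query point $\hat y$ the oracle either confirms that $\hat y\in\Gamma$, or produces a cone $K$ in a $p$-dimensional space $X$ and a linear operator $A:X\to Y$ with
$$\Gamma\subseteq\{y\in Y: A^*(\hat y-y)\in K\}.$$
Such a constraint counts as $p$ central cuts. The analytic center cutting plane method keeps all these constraints and makes its next query at an approximate minimizer of the sum of their barriers.

Basescu and Mitchell [2, Theorem 12.2] analyzed this method for self-scaled cones and injective operators of norm one. For an initial region of radius $O(\sqrt m)$, they proved that it adds at most
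$$O^*\!\left(\frac{m^2P^3\Theta^3}{\varepsilon^2\Lambda^2}\right)$$
cuts. Here $P$ bounds the dimensions of the cones returned, $\Theta$ bounds their barrier parameters, and $\Lambda\le1$ is the smallest singular value of the operators. The symbol $O^*$ hides logarithmic factors and an additive term due to the initial barrier.

For the same algorithm, under the same assumptions, we prove the bound
$$O^*\!\left(\frac{m^2P\,\Theta^2}{\varepsilon^2}\right).$$
We also recover the explicit stopping inequality in their theorem. The number of Newton steps between two queries is the subject of a separate theorem of [2], which we neither use nor reprove.

The idea is to linearize the barrier of each cut at the center $z$ of the ball in $\Gamma$. The algorithm does not know $z$, but the proof may use it. The linearization gives one affine function per oracle call, and this function bounds both the value and the curvature of the barrier from below. Strong convexity then shows how much each call raises the minimum of the total barrier relative to its value at $z$. Since the minimum cannot exceed the value at $z$, the number of calls is bounded.

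*Section 2* reviews earlier work. *Sections 3* and *4* collect the standard facts we need, and *Section 5* states the algorithm. The proof is in *Sections 6* and *7*.

## 2. Previous Work

Atkinson and Vaidya [1] analyzed an analytic center method that drops cuts. Methods that keep every linear cut were analyzed by Nesterov [9] and by Goffin, Luo and Ye [4]. We take two ideas from these last two papers: measuring progress by the minimum of the barrier, and the determinant estimate of Lemma 7.1.

Ye [15] extended the analysis to several linear cuts per call and obtained $O^*(m^2P^2/\varepsilon^2)$. Goffin and Vial [5] obtained the same bound using an optimal direction for restoring feasibility; see also their survey [6]. Semidefinite cuts were treated by Oskoorouchi and Goffin [12], multiple second order cone cuts by Oskoorouchi and Mitchell [13], and deep cuts for semidefinite feasibility problems by Chua, Toh and Zhao [3].

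The closest works are [2] and its sequel [8]. In [8], Mitchell and Basescu remove the condition number by changing the algorithm: the cuts are modified by a selective Gram–Schmidt procedure before they are added. Here the cuts are left as the oracle returns them.

The proof in [2] has four main parts:

- primal and dual recovery steps, with their effect on a primal-dual potential;
- a geometric bound on the eigenvalues of the Hessians;
- an upper bound on the barrier in terms of $\Lambda$;
- a block version of the determinant estimate.

Lemmas 6.1 and 6.2 below replace the first three, and only the rank-one case of the fourth remains. The barrier inequalities in these lemmas are of a standard kind [10, 11]. What we add is their use at the point $z$, which reduces every cut to rank one.

Combining strong convexity with the determinant estimate is also familiar from online learning. Hazan, Agarwal and Kale [7] use it to analyze follow-the-leader methods for exp-concave losses.

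## 3. Preliminaries on self-concordant functionals

All cones are closed, convex, pointed and full-dimensional. A *barrier with parameter $\vartheta$* for a cone $K$ means a self-concordant barrier $f:\operatorname{int}K\to\mathbb R$ such that
$$f(ts)=f(s)-\vartheta\ln t\qquad(t>0).$$
We write $g$ and $H$ for its gradient and Hessian, and $\|d\|_M^2=\langle d,Md\rangle$ for a positive definite $M$. We use four textbook facts.

**(F1)** $\vartheta\ge1$, $\ \langle g(s),s\rangle=-\vartheta$, and $H(s)s=-g(s)$ [11, §2.3].

**(F2)** (Dikin ellipsoid.) If $\langle u,H(s)u\rangle<1$, then $s\pm u\in\operatorname{int}K$ [14, §2.2].

**(F3)** Let $F(y)=f(c-A^*y)$ with $A^*$ injective, and let $0\le\theta<1$. If $|\langle\nabla F(y),d\rangle|\le\theta\|d\|_{\nabla^2F(y)}$ for all $d$, then $F(y)-\inf F\le-\theta-\ln(1-\theta)$ [10, Theorem 4.1.13].

**(F4)** Suppose $f$ is intrinsically self-conjugate (self-scaled), and the inner product is the local one at $e\in\operatorname{int}K$, so that $H(e)=I$. Then $K$ is self-dual, $\|e\|^2=\vartheta$, and $H(s)^{1/2}e=-g(s)$. The conjugate $f^*(s)=\sup_x\{-\langle x,s\rangle-f(x)\}$ differs from $f$ by a constant [14, §3.5].

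The main argument needs only (F1) and (F2). The other two facts translate the definitions of [2] into ours.

## 4. Analytic centers

**Definition 4.1.** Let $\delta\ge0$. A point $y\in\operatorname{dom}F$ is a *$\delta$-minimizer* of $F$ if $F(y)\le\inf F+\delta$.

Let $F$ be as in (F3) and $f$ as in (F4). In [2], a point $y$ with slack $s=c-A^*y\in\operatorname{int}K$ is a *$\theta$-analytic center* if some $x\in\operatorname{int}K$ satisfies
$$Ax=0,\qquad \|I-H(x)^{-1/2}H(s)^{-1/2}\|\le\theta/\sqrt\vartheta .$$

**Lemma 4.1.** *For $\theta<1$, a $\theta$-analytic center is a $\delta$-minimizer of $F$ with $\delta=-\theta-\ln(1-\theta)$.*

*Proof.* By (F1) and (F4), $x=H(x)^{-1/2}e$ and $-g(s)=H(s)^{1/2}e$. Given $d$, put $u=H(s)^{1/2}A^*d$, so that $\|u\|=\|d\|_{\nabla^2F(y)}$. Since $Ax=0$,
$$\langle\nabla F(y),d\rangle=\langle-g(s)-x,\,A^*d\rangle=\big\langle e,\,(I-H(x)^{-1/2}H(s)^{-1/2})u\big\rangle .$$
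The right side has absolute value at most $\theta\|u\|$, and (F3) applies. □

## 5. Assumptions and the Algorithm

The $i$-th constraint, $i\ge0$, consists of a cone $K_i$ in a $p_i$-dimensional space, a barrier $f_i$ with parameter $\vartheta_i$, and an affine map $s_i(y)=c_i-A_i^*y$. Put
$$h_i(y)=f_i(s_i(y)),\qquad F_k=\sum_{i=0}^kh_i,\qquad\Omega_k=\{y:s_i(y)\in K_i,\ 0\le i\le k\}.$$
The domain of $h_i$ is $\{y:s_i(y)\in\operatorname{int}K_i\}$. Constraint $0$ and a tolerance $\delta\ge0$ are given in advance.

**Algorithm.** For $k=0,1,2,\dots$:

1. Find a $\delta$-minimizer $y_k$ of $F_k$ and call the oracle there.
2. If the oracle confirms that $y_k\in\Gamma$, stop.
3. Otherwise add the returned constraint, with $s_{k+1}(y)=A_{k+1}^*(y_k-y)$.

We make three assumptions.

**(A1)** $\Gamma$ contains an open ball $\mathcal B$ with center $z$ and radius $\varepsilon$, and $\Gamma\subseteq\Omega_0\subseteq\{y:\|y\|\le R\}$.

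**(A2)** Every $h_i$ has a nonempty domain.

**(A3)** $\vartheta_i\le\Theta$ and $p_i\le P$ for $i\ge1$.

Assumption (A2) is needed for step 1 to make sense. It also gives $\mathcal B\subseteq\operatorname{dom}h_i$. Indeed, $s_i(\mathcal B)\subseteq K_i$, and each point of $\mathcal B$ is a convex combination, with positive weights, of a point of $\operatorname{dom}h_i$ and a point of $\mathcal B$.

**The setting of [2]** is a special case. There all barriers are as in (F4), and each $y_k$ is a $\theta$-analytic center for the direct sum of the constraints. By Lemma 4.1 it is a $\delta$-minimizer of $F_k$. The initial region is
$$\Omega_0=\{y:\tilde c_0\pm y\in\tilde K_0\},$$
where $\tilde K_0\subset Y$ is self-dual and $\tilde c_0\in\operatorname{int}\tilde K_0$. We may take $R=\|\tilde c_0\|$, because on $\Omega_0$
$$\|\tilde c_0\|^2-\|y\|^2=\langle\tilde c_0-y,\tilde c_0+y\rangle\ge0 .$$
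Finally, (A2) holds because $0\in\operatorname{dom}h_0$ and $A_i^*$ is surjective for $i\ge1$.

## 6. Potentials

Our potential is the gap
$$\Delta_k=F_k(z)-\inf F_k\ \ge0 .$$
To follow it, we attach to each constraint the affine function
$$\ell_i(y)=-\frac{\varepsilon}{\vartheta_i}\,\big\langle g_i(s_i(z)),\,s_i(y)\big\rangle .$$
By (F1), $\ell_i(z)=\varepsilon$, so $\ell_i(y)=\varepsilon+\langle a_i,y-z\rangle$ for some $a_i\in Y$. For $i\ge1$ we have $s_i(y_{i-1})=0$, and therefore also
$$\ell_i(y)=\langle a_i,\,y-y_{i-1}\rangle. \tag{1}$$

The first lemma shows that $\ell_i$ controls the values of $h_i$.

**Lemma 6.1.** *For $i\ge0$ and $y\in\operatorname{dom}h_i$, we have $\ell_i(y)>0$ and*
$$h_i(z)-h_i(y)\le\vartheta_i\ln\frac{\ell_i(y)}{\varepsilon}. \tag{2}$$
*Moreover, $\|a_i\|\le1$, and $\ell_i\le2R$ on $\Omega_0$. In particular, $\Delta_0\le\vartheta_0\ln(2R/\varepsilon)$.*

*Proof.* The convex function $f_i$ lies above its tangent at $s_i(z)$. At the point $t\,s_i(y)$, $t>0$, this says
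$$h_i(y)-\vartheta_i\ln t\ \ge\ h_i(z)+\vartheta_i-t\,\vartheta_i\,\ell_i(y)/\varepsilon .$$
Letting $t\to\infty$ shows that $\ell_i(y)>0$. Taking $t=\varepsilon/\ell_i(y)$ gives (2).

Since $\ell_i>0$ on $\mathcal B$, we have $\|a_i\|\le1$. By (A1), $\varepsilon+\|z\|\le R$, so $\ell_i(y)\le\varepsilon+\|z\|+\|y\|\le2R$ on $\Omega_0$. The bound on $\Delta_0$ now follows from (2) with $i=0$. □

The second lemma shows that the same functions control the curvature. Let
$$M_k=4I+\sum_{i=1}^ka_ia_i^T .$$

**Lemma 6.2.** *For $k\ge0$ and $y\in\operatorname{dom}F_k$, we have $\nabla^2F_k(y)\succeq M_k/(4R^2)$ and*
$$F_k(y)\ \ge\ \inf F_k-\delta+\frac{\|y-y_k\|_{M_k}^2}{16R^2}. \tag{3}$$

*Proof.* Let $0\le i\le k$ and suppose $\langle d,\nabla^2h_i(y)d\rangle<1$. By (F2), both points $y\pm d$ lie in $\operatorname{dom}h_i$. For $i=0$ this gives $\|d\|\le R$. For $i\ge1$ it gives $\ell_i(y\pm d)>0$, hence $|\langle a_i,d\rangle|\le\ell_i(y)\le2R$. By scaling $d$,
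$$\nabla^2h_0(y)\succeq\frac{I}{R^2},\qquad\nabla^2h_i(y)\succeq\frac{a_ia_i^T}{4R^2}\quad(i\ge1).$$
Summing proves the first claim.

Thus $F_k-\|\cdot\|_{M_k}^2/(8R^2)$ is convex. Its midpoint inequality reads
$$F_k(y)+F_k(y_k)\ \ge\ 2F_k\Big(\frac{y+y_k}2\Big)+\frac{\|y-y_k\|_{M_k}^2}{16R^2}.$$
The midpoint value is at least $\inf F_k$, and $F_k(y_k)\le\inf F_k+\delta$. This gives (3). □

Adding (2) and (3) compares two consecutive potentials.

**Lemma 6.3.** *For $k\ge1$, let $w_k=\langle a_k,M_{k-1}^{-1}a_k\rangle$. Then $w_k>0$ and*
$$\Delta_k\ \le\ \Delta_{k-1}+\delta+\frac{\vartheta_k}2\ln\frac{8R^2\vartheta_kw_k}{\varepsilon^2}. \tag{4}$$

*Proof.* Let $y\in\operatorname{dom}F_k$ and $q=\|y-y_{k-1}\|_{M_{k-1}}^2/(16R^2)$. By (1) and the Cauchy–Schwarz inequality,
$$0<\ell_k(y)^2\le16R^2w_kq .$$
Apply (3) to $F_{k-1}$ and (2) to $h_k$:
$$F_k(z)-F_k(y)\ \le\ \Delta_{k-1}+\delta-q+\frac{\vartheta_k}2\ln\frac{8R^2\vartheta_kw_k}{\varepsilon^2}+\frac{\vartheta_k}2\ln\frac{2q}{\vartheta_k}.$$
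The last term is at most $q$, because $\ln x\le x$. Taking the supremum over $y$ gives (4). □

## 7. Complexity Analysis

By (4), the potential falls whenever $w_k$ is small. The classical determinant estimate [4, 9] shows that $w_k$ is small on average.

**Lemma 7.1.** $\displaystyle\sum_{i=1}^kw_i\le\frac54\,m\ln\Big(1+\frac k{4m}\Big)$.

*Proof.* Since $\|a_i\|\le1$ and $M_{i-1}\succeq4I$, we have $w_i\le\frac14$. Hence $\ln(1+w_i)\ge w_i/(1+w_i)\ge\frac45w_i$. Also $\det M_i=(1+w_i)\det M_{i-1}$. The arithmetic-geometric mean inequality for the eigenvalues of $M_k$ gives
$$\prod_{i=1}^k(1+w_i)=\frac{\det M_k}{4^m}\le\Big(\frac{\operatorname{tr}M_k}{4m}\Big)^m\le\Big(1+\frac k{4m}\Big)^m .$$
Take logarithms. □

**Theorem 7.1.** *Assume (A1)–(A3), and suppose the oracle has returned $k\ge1$ constraints. Put*
$$S=\sum_{i=1}^k\vartheta_i,\qquad\beta=\frac{10\exp(2\delta)R^2\Theta^2}{\varepsilon^2},\qquad W=\beta m\ln\Big(1+\frac k{4m}\Big).$$
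*Then*
$$S\ln\frac WS\ \ge\ -2\Delta_0 \tag{5}$$
*and*
$$k\ \le\ S\ \le\ \frac43\,m\beta\ln\beta+\frac83\,\vartheta_0\ln\frac{2R}\varepsilon. \tag{6}$$
*In particular, the algorithm stops with a point of $\Gamma$, and the total number of cuts $N=\sum_{i=1}^kp_i$ is at most $P$ times the right side of (6).*

*Proof.* Sum (4), using $\Delta_k\ge0$ and $\delta\le\vartheta_i\delta$. Then apply Jensen's inequality with weights $\vartheta_i/S$, followed by Lemma 7.1:
$$-2\Delta_0\le\sum_{i=1}^k\vartheta_i\ln\frac{8\exp(2\delta)R^2\vartheta_iw_i}{\varepsilon^2}\le S\ln\Big(\frac{8\exp(2\delta)R^2}{\varepsilon^2S}\sum_{i=1}^k\vartheta_i^2w_i\Big)\le S\ln\frac WS .$$
This is (5). Since $\ln x\le x-1$, it implies $S\le W+2\Delta_0$.

Next use $\ln x\le\ln\beta+x/\beta-1$ with $x=1+k/(4m)$. Since $\beta\ge1$ and $k\le S$,
$$W\le m\beta\ln\beta+m+\frac k4-m\beta\le m\beta\ln\beta+\frac S4 .$$
Thus $\frac34S\le m\beta\ln\beta+2\Delta_0$, and the bound on $\Delta_0$ in Lemma 6.1 gives (6). □

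It remains to read off the theorem of Basescu and Mitchell. Besides the bound on $N$, it asserts that the algorithm has stopped by the time
$$S\ln\frac{\mathcal HL}N\ \le\ 2f_0^*(\bar s_0)-2\vartheta_0\ln\frac{\vartheta_0}\varepsilon. \tag{7}$$
Here $\bar s_0$ is the slack at the exact minimizer of $F_0$, and
$$\mathcal H=\frac{64\exp(14)\,\|\tilde c_0\|^2\Theta^3P^2}{3\varepsilon^2\Lambda^2C_B\alpha^2},\qquad L=m\ln\frac{\operatorname{tr}B_0+N}m-\ln\det B_0,\qquad B_0=A_0A_0^* .$$
All we need to know about the constants $\Lambda$, $C_B$ and $\alpha$ of [2] is that they lie in $(0,1]$.

Inequality (7) depends on the following conventions of [2]:

- The centering parameter satisfies $\theta\le0.9$.
- The inner product of $Y$ is identified with the local one at $\tilde e_0\in\operatorname{int}\tilde K_0$, as in equation (90) there. Thus $e_0=(\tilde e_0,\tilde e_0)$, $A_0^*y=(y,-y)$ and $B_0=2I$.
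- The additive constant in $f_0$ is fixed by $f_0(\sqrt{2m/\vartheta_0}\,e_0)=0$.

**Corollary 7.1** (which contains [2, Theorem 12.2]). *Consider the setting of [2].*

*(a) For any fixed $\theta<1$, the algorithm finds a point of $\Gamma$ after $O^*(m\|\tilde c_0\|^2P\Theta^2/\varepsilon^2)$ cuts. If $\|\tilde c_0\|=O(\sqrt m)$, this is $O^*(m^2P\Theta^2/\varepsilon^2)$, and hence $O^*(m^2P^3\Theta^3/(\varepsilon^2\Lambda^2))$.*

*(b) Under the three conventions above, the algorithm stops before reaching any $k\ge1$ for which (7) holds.*

*Proof.* Part (a) is Theorem 7.1 with $R=\|\tilde c_0\|$ and with $\delta$ from Lemma 4.1.

For (b), $\theta\le0.9$ gives $\delta<3/2$, so $\mathcal H>P\beta$. Also $k\le N\le PS$ and $L=m\ln(1+N/(2m))$. Hence $\mathcal HL/N>W/S$. By (5) and (F4), the left side of (7) is strictly greater than
$$-2\Delta_0=2f_0^*(\bar s_0)-2f_0^*(s_0(z)).$$
So it suffices to show that $f_0^*(s_0(z))\le\vartheta_0\ln(\vartheta_0/\varepsilon)$.

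Let $t=\varepsilon/\sqrt{\vartheta_0}$. Then $z\pm t\tilde e_0\in\mathcal B$, so $s_0(z)-te_0\in K_0$. As $K_0$ is self-dual, the definition of the conjugate gives $f_0^*(s_0(z))\le f_0^*(te_0)$. The supremum defining $f_0^*(te_0)$ is attained at $e_0/t$, because $g_0(e_0/t)=-te_0$. Therefore
$$f_0^*(te_0)=-\vartheta_0-f_0(e_0/t)=\vartheta_0\ln\frac{\vartheta_0}{\varepsilon\sqrt{2m}}-\vartheta_0\le\vartheta_0\ln\frac{\vartheta_0}\varepsilon .\qquad\square$$

The additive term hidden by $O^*$ comes from the second term of (6), which plays the role of the right side of (7). For the standard self-scaled barriers $\vartheta_0\le2m$, and the first term of (6) dominates it.

## 8. Conclusions and future work

For the purpose of counting oracle calls, a conic cut can be treated as one linear cut of weight $\vartheta_i$. This gives the theorem of [2] with the factor $P^2\Theta/\Lambda^2$ removed. For linear cuts with the usual barrier, $S=N$ and $\Theta=P$. When $R=O(\sqrt m)$, inequality (6) then gives the bound $O^*(m^2P^2/\varepsilon^2)$ of [5, 15].

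Basescu and Mitchell point to non-injective operators and deep cuts as topics for further study. The bound on oracle calls extends to both.

- Theorem 7.1 assumes only (A2) in place of injectivity. It also does not require self-scaled cones.
- Centrality was used only through the inequality $\ell_k(y)\le\langle a_k,y-y_{k-1}\rangle$ in Lemma 6.3. For a deep cut, meaning $s_k(y_{k-1})\in-K_k$, we have $\ell_k(y_{k-1})\le0$, because the negative gradient of a barrier lies in the dual cone. So the inequality holds, and Theorem 7.1 is valid for such cuts as long as they retain $\Gamma$ and satisfy (A2).

We have not estimated the cost of recentering in these two cases. The argument also does not cover dropping cuts, and it does not improve the dependence $\varepsilon^{-2}$.
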